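# An Intermixed Method with Logarithmic Memory for Split Monotone Variational Inclusions and Finite Families of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving a split monotone variational inclusion together with $N$ variational inequalities. The single-valued operators are inverse strongly monotone, and a common solution lies within distance $R$ of the starting point. We introduce a deterministic, strongly convergent method that intermixes $s$ sequences and visits the operators in an order given by the multiplication table of a finite field. For $4^s\le N$ and $\varepsilon\le R$, an average of its iterates has weighted root-mean-square residual at most $\varepsilon$ after
$$O\big(s^2N^{1/(2s)}(R/\varepsilon)^2+sN(R/\varepsilon)^{1+1/(4s-1)}\big)$$
evaluations of single operators. Methods that always evaluate the whole family need order $N(R/\varepsilon)^2$. With $O(\log N)$ stored vectors and equal weights, the method is optimal up to a factor $\log^2N$ among all deterministic methods, including those with unlimited memory. The same bounds hold for minimizing a finite sum of Lipschitz convex functions from subgradients alone, where no common minimizer is needed.

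## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, and $T:H_1\to H_2$ is bounded and linear. A mapping $A$ is $\beta$-inverse strongly monotone ($\beta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$.

For $k=1,2$, let $A_k:H_k\to H_k$ be $\beta_k$-ism and let $M_k$ be maximal monotone on $H_k$. Moudafi's split monotone variational inclusion problem (SMVI) [1] asks for $x$ with
$$0\in A_1x+M_1x,\qquad 0\in A_2Tx+M_2Tx. \tag{1}$$
Denote its solution set by $\Omega$. Given $\beta$-ism mappings $B_1,\dots,B_N:H_1\to H_1$, put
$$VI(C,B_i)=\{x\in C:\langle B_ix,z-x\rangle\ge0\ \ \forall z\in C\},\qquad \mathcal F=\Omega\cap\bigcap_{i=1}^NVI(C,B_i).$$

Sriprad and Srisawat [2] considered two such problems, with solution sets $\mathcal F^x$ and $\mathcal F^y$. They adapted the intermixed algorithm of Yao, Kang and Li [3] as follows.

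*Algorithm 1* (see [2]). Let $f,g$ be contractions, let $a_i>0$ with $\sum_ia_i=1$, and let $\tilde G$ be Moudafi's fixed-point mapping for (1). Set
$$x_{n+1}=\delta_nx_n+\sigma_nP_C\Big(I-\mu_n\sum_{i}a_iB_i\Big)x_n+\eta_n\big(\alpha_nf(y_n)+(1-\alpha_n)\tilde Gx_n\big),$$
and define $y_{n+1}$ in the same way from $g(x_n)$ and the data of the second problem.

The intended limit is the pair
$$\tilde x=P_{\mathcal F^x}f(\tilde y),\qquad \tilde y=P_{\mathcal F^y}g(\tilde x). \tag{2}$$
The convergence theorem of [2] requires $\{\mu_n\}$ to be both summable and bounded away from zero. These conditions are incompatible, and we do not use that theorem.

Every step of Algorithm 1 evaluates all $N$ operators. To measure what this costs, fix $\lambda_k\in(0,2\beta_k]$, $\mu\in(0,2\beta]$ and a positive $L\ge\|T\|^2$. Put
$$U_k=(I+\lambda_kM_k)^{-1}(I-\lambda_kA_k),\qquad V_i=P_C(I-\mu B_i),$$
$$\operatorname{Res}(x)^2=\|x-U_1x\|^2+\frac1L\|Tx-U_2Tx\|^2+\sum_{i=1}^Na_i\|x-V_ix\|^2. \tag{3}$$
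The residual vanishes exactly on $\mathcal F$. An *evaluation* is one application of one of $U_1,U_2,V_i,T,T^*$.

Let $R$ bound the distance from the starting point to the solution set. For a single nonexpansive mapping, Halpern's iteration reaches residual $\varepsilon$ in $O(R/\varepsilon)$ steps [4]. For (3), a deterministic method that evaluates the whole family at each point needs order $NR^2/\varepsilon^2$ evaluations (Example 1).

The same factor $N$ is familiar from nonsmooth convex finite sums, where the following counts of subgradients are known.

- The cyclic incremental method uses $O(N/\varepsilon^2)$ [5].
- Random reshuffling uses $O(N+\sqrt N/\varepsilon^2)$ for expected error $\varepsilon$ [6, 7].
- Independent sampling uses $O(1/\varepsilon^2)$ for expected error $\varepsilon$.
- Every deterministic method needs $\Omega(N/\varepsilon)$. Woodworth and Srebro [8] proved this and attained it with exact proximal mappings.

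For finite sums of monotone operators, the improved bounds of [9] also rely on random sampling. These results lead to the following question.

*Question.* Can a deterministic method that keeps only a few intermixed sequences remove the factor $N$ from the term $NR^2/\varepsilon^2$?

We show that it can. With $R=1$, the bounds are as follows.

| Intermixed sequences | Evaluations, up to a constant |
|---|---|
| $1$ | $N^{1/2}\varepsilon^{-2}+N\varepsilon^{-4/3}$ |
| $2$ | $N^{1/4}\varepsilon^{-2}+N\varepsilon^{-8/7}$ |
| $s\le\log_4N$ | $s^2N^{1/(2s)}\varepsilon^{-2}+sN\varepsilon^{-4s/(4s-1)}$ |
| $\lfloor\log_4N\rfloor$ | $\varepsilon^{-2}\log^2N+N\varepsilon^{-1}\log N$ |
| Deterministic lower bound (any memory, equal weights) | $\varepsilon^{-2}+N\varepsilon^{-1}$ |

The order of the evaluations is explicit and is fixed before the operators are seen. The bounds do not depend on the dimension. We know of no earlier deterministic method with bounded or logarithmic memory that improves on $N/\varepsilon^2$, either for (3) or for nonsmooth convex finite sums accessed through subgradients.

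Both ingredients of the method have precedents. Multiplication in a finite field is a standard form of universal hashing [10]. Coupling an iterate to a slower copy appears in elastic averaging [11], and chains with geometrically decreasing couplings appear in the memory model of Benna and Fusi [12]. The new step is Lemma 5. It shows that the two together force the operators to be evaluated at nearly the same average point, whatever values they return.

## 2. Preliminaries

We use the following facts from [13]. The mappings $U_k,V_i$ are nonexpansive, and $\mathcal F$ is closed and convex. If $U$ is nonexpansive, then $I-U$ is $\frac12$-ism and demiclosed at zero. In particular, $x_n\rightharpoonup p$ and $\operatorname{Res}(x_n)\to0$ imply $p\in\mathcal F$.

**Lemma 1** (see [14]). *Let $\xi_n\ge0$, $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $\xi_{n+1}\le(1-\theta_n)\xi_n+\theta_n\zeta_n$. Suppose that $\limsup_k\zeta_{n_k}\le0$ for every subsequence with $\liminf_k(\xi_{n_k+1}-\xi_{n_k})\ge0$. Then $\xi_n\to0$.*

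Fix an integer $s\ge1$. We call $m$ *admissible* if $m=2^d\ge4^s$ for some integer $d$. Put
$$q=m^{1/(2s)}\ge2,\qquad \gamma_l=q^{-2l-1}\quad(0\le l<s).$$
For a number $K\ge1$ of passes, write
$$\omega=\frac1{mK}+\frac1{K^2}.$$

We arrange the operators in $m$ groups of equal weight. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $a_i$, and let
$$w_{ji}=m\,\big|I_i\cap[j/m,(j+1)/m]\big|\qquad(0\le j<m).$$
Then $\sum_iw_{ji}=1$ and $\frac1m\sum_jw_{ji}=a_i$. Fewer than $N+m$ of the $w_{ji}$ are nonzero.

**Definition 1.** Let $H$ be a real Hilbert space, $X=(x^0,\dots,x^{s-1})\in H^s$ and $u\in H$. Put $u^0=u$ and $u^l=x^l$ for $l\ge1$, and set
$$\varphi^0=u-x^0,\qquad \varphi^l=\gamma_l(u^{l-1}-u^l)\quad(1\le l<s),\qquad \varphi^s=0.$$
The *intermixed step with trial point $u$* replaces $X$ by $X_+$, where
$$x^l_+=x^l+\varphi^l-\varphi^{l+1}\qquad(0\le l<s). \tag{4}$$

Each $x_+^l$ is a convex combination of $u^0,\dots,u^{s-1}$. For $s=1$ the step is $x_+^0=u$. For $s=2$ it is
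$$x^0_+=(1-\gamma_1)u+\gamma_1x^1,\qquad x_+^1=(1-\gamma_1)x^1+\gamma_1u.$$

**Definition 2.** Identify $\{0,\dots,m-1\}$ with the field $\mathbb F_m$ by reading binary digits as coordinates in a basis over $\mathbb F_2$. Let $c_1,c_2,\dots$ run cyclically through the $m-1$ nonzero elements. *Pass $n$* consists of $m$ intermixed steps, numbered $p=0,\dots,m-1$. Step $p$ carries the group label $j=c_np\in\mathbb F_m$.

Every label occurs once in each pass. For $z\in H$, define the energy $\mathcal E_z(X)=\sum_l\|x^l-z\|^2$.

**Lemma 2.** *Every intermixed step satisfies*
$$\mathcal E_z(X_+)\le\mathcal E_z(X)+\|u-z\|^2-\|x^0-z\|^2-\sum_{l=1}^{s-1}\frac{\|\varphi^l\|^2}{\gamma_l}.$$

*Proof.* We obtain $X_+$ from $(u^l)$ by subtracting $\varphi^l$ from coordinate $l-1$ and adding it to coordinate $l$, for each $l\ge1$. Expanding the squares gives
$$\mathcal E_z(X_+)\le\sum_l\|u^l-z\|^2-2\sum_{l\ge1}\langle\varphi^l,u^{l-1}-u^l\rangle+4\sum_{l\ge1}\|\varphi^l\|^2.$$
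The inner products equal $\|\varphi^l\|^2/\gamma_l$, and $\gamma_l\le1/8$ for $l\ge1$. ∎

**Lemma 3.** *Let $v_j\in H$ for $j\in\mathbb F_m$, with $\sum_jv_j=0$, and put $S=\sum_j\|v_j\|^2$. Divide $\{0,\dots,m-1\}$ into consecutive blocks $P$ of length $2^k$, where $0\le k\le d$. Then*
$$\sum_{c\ne0}\sum_P\Big\|\sum_{p\in P}v_{cp}\Big\|^2=(m-2^k)S.$$

*Proof.* The blocks are the cosets of the additive subgroup $P_0=\{0,\dots,2^k-1\}$. Hence the left side equals
$$\sum_{h\in P_0}\sum_{c\ne0}\sum_j\langle v_j,v_{j+ch}\rangle.$$
The term $h=0$ contributes $(m-1)S$. For $h\ne0$ we have $\sum_{c\ne0}v_{j+ch}=-v_j$, so each of the other $2^k-1$ terms contributes $-S$. ∎

**Lemma 4.** *If $z_1,\dots,z_\ell\in H$ have mean $\bar z$, then*
$$\sum_t\|z_t-\bar z\|^2\le\frac{\ell^2}4\sum_{t<\ell}\|z_{t+1}-z_t\|^2.$$

*Proof.* The left side equals $\ell^{-1}\sum_{t<t'}\|z_t-z_{t'}\|^2$. By the Cauchy–Schwarz inequality, it is at most $\sum_{t<t'}\sum_{t\le i<t'}\|z_{i+1}-z_i\|^2$. Each $i$ occurs for $i(\ell-i)\le\ell^2/4$ pairs. ∎

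Now consider $K$ consecutive passes. The trial points, and the state at the start of each pass, may be arbitrary. Index the $mK$ steps by $t$. Let $j(t)$ be the label of step $t$, let $x_t^l$ be the state before it, and write $x_t=x_t^0$. Define
$$\bar x=\frac1{mK}\sum_tx_t,\qquad \bar x_j=\frac1K\sum_{t:\,j(t)=j}x_t,$$
$$\chi^2=\frac1m\sum_j\|\bar x_j-\bar x\|^2,\qquad D=\sum_t\sum_{l=0}^{s-1}\frac{\|\varphi_t^l\|^2}{\gamma_l}.$$

**Lemma 5.** *With this notation, $\chi^2\le144\,sq\,\omega D$.*

*Proof.* We work in the Hilbert space $H^{mK}$ of sequences indexed by $t$. Put $v_j=\bar x_j-\bar x$, $S=m\chi^2$ and $v=(v_{j(t)})_t$. Since $\sum_jv_j=0$, we have $\langle v,x^0\rangle=KS$.

For $0\le k\le d$, let $E_k$ be the orthogonal projection that averages over consecutive blocks of $2^k$ steps. Each block lies within one pass. We have $E_0=I$, $E_dv=0$ and $E_k-E_{k+1}=(I-E_{k+1})E_k$. Therefore
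$$KS=\sum_{k=0}^{d-1}\langle E_kv,(I-E_{k+1})x^0\rangle. \tag{5}$$
Each multiplier occurs in at most $\lceil K/(m-1)\rceil$ passes, so Lemma 3 gives
$$\|E_kv\|\le2^{-k/2}\sqrt{(K+m)S}. \tag{6}$$

Put $\delta_l=\|\varphi^l\|/\sqrt{\gamma_l}$ for $l<s$, and $\delta_s=0$. Then $\sum_l\delta_l^2=D$. For $l\ge1$ we have $x^0-x^l=-\varphi^0+\sum_{i=1}^l\varphi^i/\gamma_i$. Thus, for every $l<s$,
$$\|x^0-x^l\|\le\sum_{i=0}^lq^{i+1/2}\delta_i.$$
By Lemma 4 and (4),
$$\|(I-E_{k+1})x^l\|\le2^k\big(\|\varphi^l\|+\|\varphi^{l+1}\|\big).$$
Combining these two bounds gives
$$\|(I-E_{k+1})x^0\|\le\sum_{i=0}^lq^{i+1/2}\delta_i+2^kq^{-l-1/2}\Big(\delta_l+\frac{\delta_{l+1}}q\Big). \tag{7}$$

For each $k<d$, apply (7) with the index $l<s$ determined by $q^{2l}\le2^k<q^{2l+2}$. Summing over the $k$ that belong to a given $l$, we have
$$\sum2^{-k/2}\le(2+\sqrt2)q^{-l},\qquad \sum2^{k/2}\le(2+\sqrt2)q^{l+1}.$$
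Since $q\ge2$, it follows that
$$\begin{aligned}\sum_k2^{-k/2}\|(I-E_{k+1})x^0\|&\le(2+\sqrt2)\sqrt q\sum_{l=0}^{s-1}\Big(\sum_{i\le l}q^{i-l}\delta_i+\delta_l+\frac{\delta_{l+1}}q\Big)\\&\le\frac72(2+\sqrt2)\sqrt q\sum_l\delta_l\le12\sqrt{sqD}.\end{aligned}$$
By (5) and (6), $KS\le12\sqrt{(K+m)S}\sqrt{sqD}$. This is the assertion, because $\omega=(K+m)/(mK^2)$. ∎

The last lemma turns error estimates into evaluation counts. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

**Lemma 6.** *Let $N\ge4^s$ and $b\ge1$. There are an admissible $m$ and an integer $K$ such that $bq\omega\le1$ and*
$$K(N+m)=O\big(bN^{1/(2s)}+Nb^{2s/(4s-1)}\big).$$
*If $s=\lfloor\log_4N\rfloor$, they can instead be chosen so that $bq\omega\le1$ and $K(N+m)=O(b+N\sqrt b)$.*

*Proof.* Given an admissible $m<2N$, take $K=\lceil2bq/m+\sqrt{2bq}\,\rceil$. Then $bq\omega\le1$ and
$$K(N+m)=O\big(Nbq/m+N\sqrt{bq}\big).$$
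Put $m_*=b^{2s/(4s-1)}$, so that $bq/m^2=(m_*/m)^{2-1/(2s)}$. Let $m$ be the least power of two that is at least $\max\{4^s,\min\{N,m_*\}\}$.

If $m_*\ge N$, then $N\le m<2m_*$. Hence $m\le2\sqrt{bq}$, and the count is $O(bq)=O(bN^{1/(2s)})$.

If $m_*<N$, then $m\ge m_*$ and $q\le2m_*^{1/(2s)}$. Hence $bq/m\le\sqrt{bq}\le\sqrt2\,m_*$, and the count is $O(Nm_*)$.

For the last assertion, take the power of two with $N\le m<2N$. Then $q<6$. ∎

## 3. Main Results

For $0\le j<m$, define
$$F_jx=(x-U_1x)+\frac1LT^*(Tx-U_2Tx)+\sum_iw_{ji}(x-V_ix).$$
Let $\Phi_n:H_1^s\to H_1^s$ denote pass $n$, where a step with label $j$ uses the trial point
$$u=x^0-\eta F_jx^0,\qquad \eta=\frac1{9q}. \tag{8}$$
One pass takes $O(N+m)$ evaluations and stores $s+O(1)$ vectors. As in [2], we allow two problems and distinguish them by the superscripts $x$ and $y$.

**Theorem 1.** *Let two sets of data as in Section 1 be given, with $\mathcal F^x\ne\emptyset$ and $\mathcal F^y\ne\emptyset$. Let $f,g:H_1\to H_1$ be $\rho$-contractions, $0\le\rho<1$, and let $(\tilde x,\tilde y)$ be the unique solution of (2). Fix $s\ge1$, an admissible $m$, and $x_{\rm in},y_{\rm in}\in H_1$. Starting from $X_1=(x_{\rm in},\dots,x_{\rm in})$ and $Y_1=(y_{\rm in},\dots,y_{\rm in})$, define*
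$$\begin{cases}X_{n+1}=\alpha_nf(Y_n)+(1-\alpha_n)\Phi_n^xX_n,\\ Y_{n+1}=\alpha_ng(X_n)+(1-\alpha_n)\Phi_n^yY_n,\end{cases} \tag{9}$$
*where $\alpha_n\in(0,1)$ and $f,g$ act coordinatewise. Put*
$$R=\max\Big\{\|x_{\rm in}-\tilde x\|,\ \|y_{\rm in}-\tilde y\|,\ \frac{\|f(\tilde y)-\tilde x\|}{1-\rho},\ \frac{\|g(\tilde x)-\tilde y\|}{1-\rho}\Big\}.$$

1. *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then every coordinate of $X_n$ converges strongly to $\tilde x$, and every coordinate of $Y_n$ converges strongly to $\tilde y$.*
2. *If $\alpha_n\le1/n$, then for every $K\ge1$ the average $\bar x$ over passes $K+1,\dots,2K$ satisfies*
$$\operatorname{Res}^x(\bar x)\le240\,s\,m^{1/(4s)}R\sqrt{\frac1{mK}+\frac1{K^2}}. \tag{10}$$
*The same bound holds for $\operatorname{Res}^y(\bar y)$.*

*Both conclusions apply when $\alpha_n=1/(n+1)$.*

*Proof.* The contraction principle gives existence and uniqueness in (2). The rest of the argument has five steps. We omit superscripts when a statement applies to both problems.

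*Step 1: an estimate for one step.* Define
$$r_j(x)=\Big(x-U_1x,\ L^{-1/2}(Tx-U_2Tx),\ \big(\sqrt{w_{ji}}\,(x-V_ix)\big)_{i\le N}\Big)\in H_1\times H_2\times H_1^N.$$
Each $r_j$ is Lipschitz, and $\operatorname{Res}(x)^2=\frac1m\sum_j\|r_j(x)\|^2$. Since $I-U_k$ and $I-V_i$ are $\frac12$-ism and $\|T\|^2\le L$,
$$\langle F_jx-F_jz,x-z\rangle\ge\tfrac12\|r_j(x)-r_j(z)\|^2,\qquad \|F_jx\|^2\le3\|r_j(x)\|^2. \tag{11}$$
Let $p\in\mathcal F$, so that $r_j(p)=0$ and $F_jp=0$. In (8), $\varphi^0=-\eta F_jx^0$ and $3(1+q)\eta\le\frac12$. Thus (11) gives
$$\|u-p\|^2+\frac{\|\varphi^0\|^2}{\gamma_0}\le\|x^0-p\|^2-\frac\eta2\|r_j(x^0)\|^2. \tag{12}$$
By Lemma 2,
$$\mathcal E_p(X_+)\le\mathcal E_p(X)-\sum_{l=0}^{s-1}\frac{\|\varphi^l\|^2}{\gamma_l}-\frac\eta2\|r_j(x^0)\|^2. \tag{13}$$

*Step 2: boundedness.* Let $\mathbb B^x,\mathbb B^y$ be the closed balls of radius $R$ about $\tilde x,\tilde y$. The definition of $R$ gives $f(\mathbb B^y)\subseteq\mathbb B^x$ and $g(\mathbb B^x)\subseteq\mathbb B^y$. By (12), the mapping $x^0\mapsto u$ preserves the corresponding ball. All other operations are convex combinations. Hence all points of the two iterations remain in $\mathbb B^x$ and $\mathbb B^y$, respectively.

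*Step 3: strong convergence.* In $H_1^{2s}$, put
$$Z_n=(X_n,Y_n),\qquad \tilde Z=(\tilde x,\dots,\tilde x,\tilde y,\dots,\tilde y),\qquad \xi_n=\|Z_n-\tilde Z\|^2.$$
The mapping $\Psi(X,Y)=(f(Y),g(X))$ is a $\rho$-contraction. Let $\Theta_n\ge0$ be the sum of the terms subtracted in (13), over pass $n$ of both problems. Convexity of $\|\cdot\|^2$ and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ give
$$\xi_{n+1}\le\big(1-(1-\rho^2)\alpha_n\big)\xi_n-(1-\alpha_n)\Theta_n+2\alpha_n\langle\Psi\tilde Z-\tilde Z,Z_{n+1}-\tilde Z\rangle. \tag{14}$$

Assume the hypotheses of part 1, and consider a subsequence along which $\liminf(\xi_{n+1}-\xi_n)\ge0$. By (14) and Step 2, $\Theta_n\to0$ along it, so all the vectors $\varphi^l$ in pass $n$ tend to zero. Consequently, every point of the first iteration in that pass, and every coordinate of $X_{n+1}$, is within $o(1)$ of the first coordinate $X_n^0$ of $X_n$.

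Every label occurs in the pass and the $r_j$ are Lipschitz. Hence $\Theta_n\to0$ also gives $\operatorname{Res}^x(X_n^0)\to0$. All weak cluster points of $X_n^0$ along the subsequence therefore lie in $\mathcal F^x$. Likewise, those of $Y_n^0$ lie in $\mathcal F^y$. By (2) and the characterization of metric projections,
$$\limsup\langle\Psi\tilde Z-\tilde Z,Z_{n+1}-\tilde Z\rangle=s\limsup\big(\langle f(\tilde y)-\tilde x,X_n^0-\tilde x\rangle+\langle g(\tilde x)-\tilde y,Y_n^0-\tilde y\rangle\big)\le0$$
along the subsequence. Lemma 1 now proves part 1.

*Step 4: the energy available in passes $K+1,\dots,2K$.* Assume $\alpha_n\le1/n$, and use the notation of Lemma 5 for these passes. For $z\in\mathbb B^x$, the initial energy $\mathcal E_z$ is at most $4sR^2$. By convexity, the combination with $f(Y_n)$ in (9) raises it by at most $4sR^2\alpha_n$. Since $\sum_{n=K+1}^{2K}\alpha_n\le1$, the differences $\mathcal E_z(X)-\mathcal E_z(X_+)$ over the $mK$ steps have sum at most
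$$W:=8sR^2.$$
Write $r_t=r_{j(t)}(x_t)$. Taking $z=\tilde x$ in (13) and applying Lemma 5, we obtain
$$D+\frac\eta2\sum_t\|r_t\|^2\le W,\qquad \chi^2\le144\,sq\omega W. \tag{15}$$
Taking $z=\bar x$ in Lemma 2 and using (8) and (11), we obtain
$$2\eta\sum_t\langle F_{j(t)}x_t,x_t-\bar x\rangle\le W+3\eta^2\sum_t\|r_t\|^2. \tag{16}$$

*Step 5: the residual at $\bar x$.* By (11) and $\|a-b\|^2\ge\frac12\|b\|^2-\|a\|^2$,
$$2\langle F_{j(t)}x_t,x_t-\bar x\rangle\ge2\langle F_{j(t)}\bar x,x_t-\bar x\rangle+\tfrac12\|r_{j(t)}(\bar x)\|^2-\|r_t\|^2.$$
Put $e=\operatorname{Res}(\bar x)$. The Cauchy–Schwarz inequality and (11) give
$$\sum_t\langle F_{j(t)}\bar x,x_t-\bar x\rangle=K\sum_j\langle F_j\bar x,\bar x_j-\bar x\rangle\ge-\sqrt3\,mK\,e\chi.$$
Insert both estimates into (16). By (15) and $3\eta\le\frac16$,
$$\eta mK\big(\tfrac12e^2-2\sqrt3\,e\chi\big)\le W+(\eta+3\eta^2)\sum_t\|r_t\|^2\le\tfrac{10}3W.$$
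Since $2\sqrt3\,e\chi\le\frac14e^2+12\chi^2$, we conclude that
$$e^2\le\frac{120\,qW}{mK}+48\chi^2\le7032\,sq\omega W\le240^2s^2q\omega R^2.$$
This is (10). ∎

For a single problem, Theorem 1 gives the following evaluation counts.

**Corollary 1.** *Let the data be as in Section 1, with $\mathcal F\neq\emptyset$ and $\operatorname{dist}(x_{\rm in},\mathcal F)\le R$. Let $0<\varepsilon\le R$, $s\ge1$ and $4^s\le N$. A deterministic method storing $s+O(1)$ vectors finds $\bar x$ with $\operatorname{Res}(\bar x)\le\varepsilon$ in*
$$O\Big(s^2N^{1/(2s)}\frac{R^2}{\varepsilon^2}+sN\Big(\frac R\varepsilon\Big)^{4s/(4s-1)}\Big) \tag{17}$$
*evaluations. For $s=\lfloor\log_4N\rfloor$, the number of evaluations can be taken to be*
$$O\Big(\frac{R^2}{\varepsilon^2}\log^2N+\frac{NR}\varepsilon\log N\Big). \tag{18}$$

*Proof.* Apply Theorem 1 to two copies of the problem, with $y_{\rm in}=x_{\rm in}$, $f=g\equiv x_{\rm in}$, $\rho=0$ and $\alpha_n=1/(n+1)$. Then $X_n=Y_n$ and $\tilde x=P_{\mathcal F}x_{\rm in}$, so only one copy is run. Choose $m,K$ by Lemma 6 with $b=(240sR/\varepsilon)^2$, and note that $s^{1/(4s-1)}$ is bounded. The average requires one running sum. ∎

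## 4. Applications

Theorem 1 includes the split convex minimization and split feasibility problems considered in [2], by taking the $A_k$ to be gradients and the $M_k$ to be subdifferentials. Since Lemma 5 allows arbitrary trial points, it also applies to finite sums whose terms have no common solution. We give two such applications. In this section $H$ is a real Hilbert space, and
$$B=\sum_ia_iB_i,\qquad F_j=\sum_iw_{ji}B_i.$$

### 4.1. Nonsmooth Convex Minimization and Monotone Variational Inequalities

**Theorem 2.** *Let $C\subseteq H$ be closed and convex, $x_{\rm in}\in C$ and $G,R>0$. Let $B_i:C\to H$ be monotone, not necessarily continuous, with $\|B_ix\|\le G$ on $C$. For admissible $m$, run $K$ passes from $(x_{\rm in},\dots,x_{\rm in})$ with trial points*
$$u=P_C(x^0-\eta F_jx^0),\qquad \eta=\frac R{12\,GmK\sqrt{q\omega}}.$$
*Then every $z\in C$ with $\|z-x_{\rm in}\|\le R$ satisfies*
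$$\langle Bz,\bar x-z\rangle\le13\,sGR\sqrt{q\omega}.$$
*If $B_ix$ is a subgradient at $x$ of a convex function $h_i:C\to\mathbb R$, and $h=\sum_ia_ih_i$, then the same bound holds for $h(\bar x)-h(z)$.*

*Consequently, for $4^s\le N$ and $\varepsilon\le GR$, accuracy $\varepsilon$ is reached with $s+O(1)$ stored vectors. The number of evaluations of the $B_i$ is bounded as in (17) and (18), with $GR$ in place of $R$.*

*Proof.* All points remain in $C$, so $\|\varphi_t^0\|\le\eta G$. Also,
$$\|u-z\|^2\le\|x^0-z\|^2-2\eta\langle F_jx^0,x^0-z\rangle+\eta^2G^2.$$
Put $\tau=\eta mK$. Summing Lemma 2 and adding the terms of $D$ with $l=0$ gives
$$D+2\eta\sum_t\langle F_{j(t)}x_t,x_t-z\rangle\le sR^2+(1+q)\eta^2G^2mK\le sR^2+2\tau^2G^2sq\omega. \tag{19}$$

Let $\Gamma$ denote $\langle Bz,\bar x-z\rangle$ in the monotone case and $h(\bar x)-h(z)$ in the convex case. We claim that the sum in (19) is at least $mK(\Gamma-G\chi)$.

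In the monotone case, the sum is at least $K\sum_j\langle F_jz,\bar x_j-z\rangle$, and the claim follows from $\|F_jz\|\le G$. In the convex case, put $\hat h_j=\sum_iw_{ji}h_i$. By the subgradient inequality and Jensen's inequality, the sum is at least $K\sum_j(\hat h_j(\bar x_j)-\hat h_j(z))$. The claim follows because $\hat h_j$ is $G$-Lipschitz on $C$.

By Lemma 5,
$$2\tau G\chi\le24\tau G\sqrt{sq\omega D}\le D+144\tau^2G^2sq\omega.$$
Thus (19) gives $2\tau\Gamma\le sR^2+146\tau^2G^2sq\omega$. Substituting $\tau=R/(12G\sqrt{q\omega})$ proves the estimate. The evaluation counts follow from Lemma 6 with $b=(13sGR/\varepsilon)^2$. ∎

*Remark 1.* For $s=1$, $m=N$, equal weights and $K\ge N$, this is the ordinary incremental subgradient method, with error $O(GR\,N^{-1/4}K^{-1/2})$. One explicit order therefore achieves, on every instance, the rate proved in expectation for random reshuffling in [6].

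*Remark 2.* For equal weights, large dimension and $\varepsilon<GR/12$, deterministic methods need $\Omega(NGR/\varepsilon)$ queries by [8, Theorem 1]. They also need $\Omega(G^2R^2/\varepsilon^2)$ subgradients, even when the $h_i$ coincide [15]. Hence Theorem 2 with $s=\lfloor\log_4N\rfloor$ is optimal up to $\log^2N$. The result of [8] is quoted in [16] in a form that would give $\Omega(N/\varepsilon^2)$ for nonsmooth terms. That form is stronger than [8, Theorem 1], and Theorem 2 shows that it cannot hold.

### 4.2. Strongly Monotone Equations

Recentering the operators, as in the variance reduction of Johnson and Zhang [17], gives linear convergence.

**Theorem 3.** *Let $N\ge4$, let each $B_i:H\to H$ be $1$-ism, and let $B$ be $\kappa^{-1}$-strongly monotone, where $\kappa\ge1$. Let $x^*$ be the zero of $B$, and let $0<\varepsilon\le\frac12$. A deterministic method storing $O(\log N)$ vectors finds $x$ with $\|x-x^*\|\le\varepsilon\|x_{\rm in}-x^*\|$ using*
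$$O\big((\kappa\log^2N+N\sqrt\kappa\,\log N)\log(\kappa/\varepsilon)\big)$$
*evaluations of the $B_i$.*

*Proof.* Take $s=\lfloor\log_4N\rfloor$, and choose $m,K$ by the last part of Lemma 6 with $b=3\cdot10^6s^2\kappa$. Put
$$\tau=100s\kappa,\qquad \eta=\frac\tau{mK},\qquad \theta=sq\omega.$$
Then $\tau\theta\le1/30000$ and $3q\eta\le3\tau\theta\le1$.

One round starts from $(c,\dots,c)$ and computes $Bc$. It runs $K$ passes with trial points $u=x^0-\eta(F_jx^0-F_jc+Bc)$, and returns $\bar x$ as the next $c$. It takes $O(K(N+m))$ evaluations.

For the analysis, translate so that $x^*=0$. Define
$$Q_jx=F_jx-F_j0,\qquad \nu(x)^2=\frac1m\sum_j\|Q_jx\|^2,\qquad \Pi(x)=\kappa^{-1}\|x\|^2+\nu(x)^2.$$
The $Q_j$ are $1$-ism and have mean $B$. Since $\kappa^{-1}\|x\|^2\le\Pi(x)\le2\|x\|^2$, it suffices to prove $\Pi(\bar x)\le\Pi(c)/3$.

The direction at step $t$ is $p_t-e_{j(t)}$, where $p_t=Q_{j(t)}x_t$ and $e_j=Q_jc-Bc$. The $e_j$ have mean zero and mean square at most $\nu(c)^2$. By Lemma 5, for every $z$,
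$$2\eta\sum_t\langle e_{j(t)},x_t-z\rangle\le2\tau\nu(c)\chi\le\tfrac12D+288\tau^2\theta\nu(c)^2.$$
Moreover,
$$(1+q)\eta^2\sum_t\|p_t-e_{j(t)}\|^2\le\eta\sum_t\|p_t\|^2+3\tau^2\theta\nu(c)^2.$$
Summing Lemma 2 as in (19) now gives
$$\tfrac12D+2\eta\sum_t\langle p_t,x_t-z\rangle\le s\|c-z\|^2+\eta\sum_t\|p_t\|^2+291\tau^2\theta\nu(c)^2. \tag{20}$$
Take $z=0$ and use $\langle p_t,x_t\rangle\ge\|p_t\|^2$. This yields
$$\tfrac12D+\eta\sum_t\|p_t\|^2\le W:=s\|c\|^2+291\tau^2\theta\nu(c)^2\le\frac\tau{100}\Pi(c).$$
In particular, $2\tau\chi^2\le576\tau\theta W\le W$.

Next take $z=\lambda\bar x$ with $\lambda\in\{\frac12,1\}$. Inverse strong monotonicity gives
$$\langle p_t,x_t-z\rangle\ge\langle Q_{j(t)}z,x_t-z\rangle+\tfrac12\|Q_{j(t)}z\|^2-\|p_t\|^2.$$
The mean over $t$ of the first term on the right is at least
$$\langle Bz,\bar x-z\rangle-\nu(z)\chi\ge\lambda(1-\lambda)\kappa^{-1}\|\bar x\|^2-\tfrac14\nu(z)^2-\chi^2.$$
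Since $\|c-z\|^2\le2\|c\|^2+2\|\bar x\|^2$, inequality (20) implies
$$2\tau\Big(\lambda(1-\lambda)\kappa^{-1}\|\bar x\|^2+\tfrac14\nu(\lambda\bar x)^2\Big)\le2s\|\bar x\|^2+6W.$$
Add the inequalities for the two values of $\lambda$ and divide by $\tau$. We get $\frac12\Pi(\bar x)\le0.04\,\Pi(\bar x)+0.12\,\Pi(c)$, so $\Pi(\bar x)\le\Pi(c)/3$. ∎

## 5. Examples

The following examples give lower bounds for the residual (3). They apply to every deterministic method that accesses the data through evaluations, regardless of its memory. The starting point is $0$, and we take $M_1=M_2=0$, $C=H_1$, $\lambda_k=\mu=L=1$ and $a_i=1/N$. Any nonexpansive $U_k,V_i$ can then be realized by setting $A_k=I-U_k$ and $B_i=I-V_i$.

In both examples, $\sigma=R/\sqrt n$, and orthonormal vectors $e_1,\dots,e_n\in\ell_2$ are chosen while the method runs. The solution is $p=\sigma\sum_le_l$, which has norm $R$. This is the resisting-oracle technique of [15]. Example 2 adapts the construction of [8].

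*Example 1.* Let $H_1=\ell_2$, $H_2=\ell_2\times\mathbb R$, $Tx=(x,0)$ and $U_1=V_i=I$. Let $U_2$ be the nonexpansive mapping
$$S(x,t)=\Big(\sigma e_1+\sum_{l<n}\langle x,e_l\rangle e_{l+1},\ \langle x,e_n\rangle-\sigma\Big).$$
Then $S(p,0)=(p,0)$, so $p\in\mathcal F$.

Suppose that the method evaluates $S$ at most $n-1$ times, and regard its output as the $n$th query. When the $k$th query arrives, choose $e_k$ orthogonal to the earlier $e_l$ and to the $\ell_2$-components of the first $k$ queries. The answer to that query involves only $e_1,\dots,e_k$, so all answers agree with the final mapping $S$. The output $x$ is orthogonal to $e_n$, and hence
$$\operatorname{Res}(x)\ge R/\sqrt n.$$

The same obstruction can be placed in the variational inequalities when $N\ge2$. Take $H_1=H_2=\ell_2\times\mathbb R$ and $T=U_k=I$. Let $V_i=S$ for odd $i$, and let $V_i(x,t)=(x,0)$ for even $i$. After the whole family has been evaluated at $n-1$ points, the output $(x,t)$ satisfies
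$$\operatorname{Res}(x,t)^2\ge\tfrac13\big((t+\sigma)^2+t^2\big)\ge\frac{R^2}{6n}.$$
So a method that always evaluates the whole family, as Algorithm 1 does, needs $\Omega(NR^2/\varepsilon^2)$ evaluations when $\varepsilon\le R/8$.

*Example 2.* Let $N\ge4$, $H_1=H_2=\ell_2$ and $T=U_k=I$. Divide the queries into $n$ stages of $\lfloor N/4\rfloor$ queries each. At the end of stage $l$, choose $e_l$ orthogonal to all queries so far and to $e_1,\dots,e_{l-1}$. Choose $e_n$ orthogonal to the output as well. Put
$$d_1(x)=\langle x,e_1\rangle-\sigma,\qquad d_l(x)=\langle x,e_l-e_{l-1}\rangle\quad(l\ge2).$$
Assign the equation $d_l=0$ to every index $i\equiv l\pmod2$ that is not queried in stage $l$. Let $V_i$ be the projection onto the set where all equations assigned to $i$ hold. Then $p\in\mathcal F$.

The equations assigned to one index have orthogonal normals. If $V_i$ is queried at $x$ in stage $l$, then equation $l$ is not assigned to $i$, and $x$ satisfies all later equations. The answer therefore depends only on earlier stages, and the construction is consistent.

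Each equation is assigned to at least $\lfloor N/2\rfloor-\lfloor N/4\rfloor\ge N/7$ indices. At the output, $\sum_ld_l(x)=-\sigma$. Hence
$$\operatorname{Res}(x)^2\ge\frac1{14}\sum_ld_l(x)^2\ge\frac{R^2}{14n^2}.$$

Together, the examples show that for $N\ge4$, equal weights and $\varepsilon\le R/8$, every deterministic method needs
$$\Omega\Big(\frac{R^2}{\varepsilon^2}+\frac{NR}\varepsilon\Big)$$
evaluations in the worst case. This matches (18) up to a factor $\log^2N$.

## 6. Conclusion

1. Iteration (9) converges strongly to the pair (2), with constant steps for the variational inequalities. The viscosity parameters need only satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
2. Intermixing $s$ sequences reduces the factor $N$ in front of $R^2/\varepsilon^2$ to $O(s^2N^{1/(2s)})$. For equal weights, logarithmic memory brings the cost within a factor $\log^2N$ of the deterministic optimum. This holds both for the residual (3) and for nonsmooth convex finite sums.
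3. The rate (10) concerns the weighted residual of an averaged iterate. It does not bound the distance to the limit. We have not optimized the constants, and we do not know whether the exponents in (17) are the best possible for fixed $s$.
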